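# No Shame, No Choice: Admissible Martingale Posteriors Are Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

A martingale posterior replaces prior and likelihood by a sequence of forecasts that is a martingale under its own law. This self-consistency does not imply Bayesian updating, and neither does admissibility at each sample size. We prove that the two properties together do.

Consider any i.i.d. model with a common support, with no assumption of compactness or finite dimension. If a self-consistent forecaster is admissible under log loss at a single sample size $N$, then its forecasts at times $0,\dots,N$ are the posterior predictives of one proper prior on the weak closure of the model (Theorem 4.1). A non-Bayesian martingale forecaster is therefore inadmissible at every large sample size. On totally bounded models the same holds for every bounded strictly proper score.

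For forecasters with learning rates $\alpha_n<1$, the improvement is explicit and uniform, and no dominating measure is needed. A reweighted forecast gains at least $c\prod_{n\le N}(1-\alpha_n)^2$ at every law in the model (Theorem 5.2). At the usual learning rate this is of order $N^{-2}$, which is sharp.

Plug-in martingale posteriors are more rigid still. For a Gaussian mean in any dimension, admissibility at two consecutive sample sizes forces conjugate linear updating (Theorem 6.1).

## 1. Introduction

Suppose a forecaster of binary outcomes uses Laplace's rule but counts the first observation twice. With $S_n=X_1+\dots+X_n$, it announces

$$
q_0=\tfrac12,\qquad q_n=\frac{1+X_1+S_n}{n+3}\quad(n\ge1). \tag{1}
$$

These forecasts form a martingale under their own law. They have finite log-loss risk, and they differ from a Bayes predictive by at most $1/(n+3)$. Nevertheless, at every $n\ge2$ another rule beats them by a margin of order $n^{-2}$, uniformly in the success probability. We show that the reason is general: a martingale forecaster carries each departure from Bayes' rule forward to all later times.

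Polson and Zantedeschi (2026a), who call admissible rules "no-shame", distinguish three properties of a sequence of forecasts:

- **(C1)** admissibility at each sample size;
- **(C2)** Bayesian updating from a single prior;
- **(C3)** self-consistency, meaning the martingale property under the forecaster's own law.

They show that (C3) does not imply (C1), and note that (C1) does not imply (C2). This leaves open whether a forecaster can have both (C1) and (C3) without being Bayesian.

**Practical motivation: inference without a prior.** Martingale posteriors (Fong, Holmes and Walker, 2023) adopt (C3) as a weaker substitute for exchangeability. The class includes predictive recursion (Fortini and Petrone, 2020) and copula updates (Hahn, Martin and Walker, 2018). Coherence is also used to audit pretrained predictors (Falck, Wang and Holmes, 2024; Reason et al., 2026). Our question is whether the freedom gained by dropping exchangeability contains any new admissible procedure.

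The closest earlier results treat coherence and admissibility separately. Self-consistent laws are the conditionally identically distributed sequences of Berti, Pratelli and Rigo (2004), and they need not be exchangeable (see also Polson and Zantedeschi, 2026b). Exchangeability follows if one assumes a further symmetry, such as stationarity (Kallenberg, 1988) or the two predictive symmetries of Fortini, Ladelli and Regazzini (2000).

Complete class theorems (Wald, 1950; Stein, 1955; Brown, George and Xu, 2008) represent an admissible rule through an improper prior or a sequence of priors, chosen anew at each sample size. Ryabko (2018) matches any forecaster on a finite alphabet by a single prior, up to $O(\log n)$ in cumulative loss. That result compares performance and does not identify the forecaster. Here no symmetry of the forecaster is assumed, and the forecaster itself turns out to be exactly Bayes for one proper prior.

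We prove three results.

1. *Rigidity.* Self-consistency and admissibility at one sample size force single-prior Bayesian updating up to that time (Theorem 4.1). For weakly closed models and finite risks, (C1) and (C3) together are equivalent to (C2). Log-loss admissibility then transfers to every bounded strictly proper score (Corollary 4.3).

2. *Uniform dominance.* Any bet against a self-consistent forecaster can be postponed to any later round without changing its expected gain. This gives an explicit dominating forecast with a margin that is uniform over the model (Theorem 5.2).

3. *Plug-in rigidity.* If an estimate of a Gaussian mean is a martingale under its plug-in law, admissibility leaves only the conjugate linear rules (Theorem 6.1). In particular, nonlinear shrinkage cannot have both properties.

**Roadmap.** Section 2 fixes the setting. Section 3 approximates an admissible forecast by Bayes forecasts, and Section 4 uses the martingale property to turn the approximation into an exact representation. Sections 5 and 6 prove uniform dominance and plug-in rigidity. Section 7 tests the limits of the results on Bernoulli examples. Sections 8 and 9 discuss consequences and remaining questions.

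## 2. Primitive Objects

**Definition 2.1 (Model and forecaster).** Let $\mathcal X$ be a Polish space. A *model* is a nonempty set $\Theta$ of probability measures on $\mathcal X$, and $\overline\Theta$ is its closure under weak convergence. Under $\theta\in\Theta$ the observations $X_1,X_2,\dots$ are i.i.d. with law $\theta$.

A *forecaster* is a sequence of Markov kernels $q_n(dy\mid x_{1:n})$, $n\ge0$. Its *own law* $Q$ is obtained by drawing $X_{n+1}$ from $q_n(\cdot\mid X_{1:n})$. We write $Q_n$ for the law of $X_{1:n}$ under $Q$.

**Definition 2.2 (Coherence).** A forecaster is *self-consistent* if, for all $n\ge1$ and $c\in\mathcal X^{n-1}$,

$$
q_{n-1}(\cdot\mid c)=\int q_n(\cdot\mid c,x)\,q_{n-1}(dx\mid c). \tag{2}
$$

Let $\mathcal M_n$ be the set of mixtures $\int P^{\otimes n}\,\Pi(dP)$, where $\Pi$ is a probability measure on $\overline\Theta$. The forecaster is *Bayes through $N$* if $Q_{N+1}\in\mathcal M_{N+1}$. In that case $q_0,\dots,q_N$ are posterior predictives of one prior. It is *Bayes* if one such $\Pi$ represents every $Q_n$.

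Under (2), the forecasts converge weakly $Q$-almost surely (Berti, Pratelli and Rigo, 2004). The *martingale posterior* is the conditional law of their limit given the data. For a Bayes forecaster it is the ordinary posterior.

**Lemma 2.3 (Closedness).** The set $\mathcal M_n$ is convex and weakly closed. A forecaster that is Bayes through $N$ for infinitely many $N$ is Bayes.

*Proof.* Convexity is clear. Suppose priors $\Pi_j$ on $\overline\Theta$ have uniformly tight mean measures. Choose compact sets $K_i$ with $\int P(K_i^c)\,\Pi_j(dP)\le\varepsilon4^{-i}$ for all $i,j\ge1$. By Markov's inequality, each $\Pi_j$ gives mass at least $1-\varepsilon$ to the compact set $\{P:P(K_i^c)\le2^{-i}\text{ for all }i\}$.

A subsequence therefore converges to a prior on $\overline\Theta$. The corresponding mixtures converge because $P\mapsto P^{\otimes n}$ is weakly continuous. For closedness, apply this to priors representing a convergent sequence in $\mathcal M_n$. For the last claim, apply it to priors representing the laws $Q_{N+1}$, all of which have mean $q_0$. ∎

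**Standing assumptions for Sections 3 and 4.** All members of $\Theta$ have strictly positive densities with respect to a $\sigma$-finite measure $\lambda$. The forecasts $q_n$ have strictly positive, jointly measurable densities. We use the same symbols for laws and densities, write $dy$ for $\lambda(dy)$, and take "a.e." to refer to powers of $\lambda$. In these sections (2) is needed only a.e.

**Definition 2.4 (Risk and admissibility).** We consider two settings.

- **(L)** The model is arbitrary, and the risk is the excess log loss
$$R_n(\theta,q)=\mathbb E_\theta D_{\mathrm{KL}}\big(\theta\,\|\,q_n(\cdot\mid X_{1:n})\big)\in[0,\infty].$$
- **(S)** The model is totally bounded in $L^1(\lambda)$, and the risk is $\mathbb E_\theta S\big(q_n(\cdot\mid X_{1:n}),X_{n+1}\big)$. Here $S$ is any bounded, measurable, strictly proper scoring rule on densities, written as a loss.

The rule $q_n$ is *admissible* if no density-valued rule, randomized or not, has risk at most that of $q_n$ at every $\theta\in\Theta$ and strictly smaller risk at some $\theta$.

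**Remark 2.5 (Positivity under log loss).** An admissible rule has finite risk at some $\theta$, since otherwise a constant forecast in $\Theta$ dominates it. It is therefore positive a.e., and (2) passes positivity to all earlier forecasts. So in setting (L), positivity of the forecasts costs no generality.

**Remark 2.6 (Self-consistency alone is weak).** On a finite alphabet, every positive rule at time $N$ is part of a self-consistent forecaster. Equation (2) says that $q_{n-1}(\cdot\mid c)$ is the stationary distribution of the kernel $x\mapsto q_n(\cdot\mid c,x)$, and this defines the earlier forecasts. The later ones can be held fixed.

## 3. Geometry of Admissible Forecasts

For a nonzero, finitely supported measure $\nu$ on $\Theta$, write

$$
m_n^\nu=\int\theta^{\otimes n}\,\nu(d\theta),\qquad b_n^\nu(y\mid x)=\frac{m^\nu_{n+1}(x,y)}{m^\nu_n(x)}.
$$

Rescaling $\nu$ does not change the Bayes predictive $b_n^\nu$.

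**Definition 3.1.** The rule $q_N$ is a *limit of Bayes rules* if $b_N^{\nu_k}\to q_N$ a.e. on $\mathcal X^{N+1}$ for some sequence of such measures $\nu_k$.

The next lemma adapts the necessary conditions of Wald (1950) and Stein (1955). We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal U$ be compact and convex and let $\mathcal N$ be convex. If $H(u,\nu)$ is concave and upper semicontinuous in $u$ and convex in $\nu$, then $\max_u\inf_\nu H=\inf_\nu\max_uH$.

**Lemma 3.2 (Bayes approximation).** In either setting (L) or (S), an admissible rule $q_N$ is a limit of Bayes rules.

*Proof.* *Setting (L).* Fix $\theta_0$ at which $q_N$ has finite risk. Let $\mathcal U$ be the set of measurable $u:\mathcal X^{N+1}\to[0,1]$. It is convex and weakly compact in $L^2(\theta_0^{\otimes(N+1)})$.

Replace $q_N(y\mid x)$ by the density proportional to $q_N(y\mid x)e^{u(x,y)}$. This lowers the risk at $\theta$ by

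$$
G_\theta(u)=\mathbb E_\theta\Big[u(X_{1:N},X_{N+1})-\log\int e^{u(X_{1:N},y)}q_N(y\mid X_{1:N})\,dy\Big]\in[-1,1].
$$

The functional $G_\theta$ is concave, and it is norm continuous on $\mathcal U$ by dominated convergence. Hence it is weakly upper semicontinuous.

Fix $\eta>0$. By admissibility, the closed sets $\{G_{\theta_0}\ge\eta\}$ and $\{G_\theta\ge-\varepsilon\}$, for $\theta\in\Theta$ and $\varepsilon>0$, have empty intersection. Compactness gives a finite $F\subset\Theta$ and an $\varepsilon>0$ such that each $u$ satisfies either $G_{\theta_0}(u)<\eta$ or $G_\theta(u)<-\varepsilon$ for some $\theta\in F$.

Let $\mathcal N$ consist of the measures $\delta_{\theta_0}+\nu'$, where $\nu'$ is supported on $F$ and has mass at most $1/\varepsilon$. Then $\inf_{\nu\in\mathcal N}\int G_\theta(u)\,d\nu\le\eta$ for each $u$. The minimax theorem gives one $\nu\in\mathcal N$ with

$$
\int G_\theta(u)\,\nu(d\theta)\le2\eta\qquad\text{for all }u\in\mathcal U.
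$$

Let $\Delta(x)\in[0,1]$ be the total variation distance between $b_N^\nu(\cdot\mid x)$ and $q_N(\cdot\mid x)$. Take $u=\Delta(x)\mathbf 1\{b^\nu_N>q_N\}$. Hoeffding's lemma gives $\log\int e^uq_N\,dy\le\int uq_N\,dy+\Delta^2/8$. Therefore

$$
2\eta\ge\frac78\int\Delta^2m_N^\nu\,dx\ge\frac78\,\mathbb E_{\theta_0}\Delta^2.
$$

Let $\eta\to0$ and pass to a subsequence that converges a.e.

*Setting (S).* Let $K$ be the closure of $\Theta$ in $L^1$, which is compact. The risk differences between randomized rules and $q_N$ form a convex subset of $C(K)$. By admissibility this set misses the open cone of strictly negative functions. Separation gives a prior $\Pi$ on $K$ for which $q_N$ minimizes the integrated risk. Strict propriety then yields $m^\Pi_{N+1}=m^\Pi_Nq_N$ a.e.

Since $q_N>0$, the indicator of $\{m_{N+1}^\Pi>0\}$ is a.e. independent of its last coordinate. By symmetry it is independent of every coordinate, so $m^\Pi_{N+1}>0$ a.e. Now discretize $\Pi$ on finer and finer finite nets in $\Theta$. The marginal densities converge in $L^1$, and a subsequence of the predictives converges a.e. to $q_N$. ∎

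## 4. Martingale Rigidity

**Intuition for Theorem 4.1.** Hold the first $n-1$ observations fixed, and view the forecast as a Markov kernel from the $n$th observation to the next. Bayes kernels are reversible, and reversibility survives passage to a limit. Self-consistency makes the previous forecast a stationary distribution of this kernel, so it must be the reversing measure. This carries the Bayesian form back one step at a time. At time zero it shows that the total mass is finite.

**Theorem 4.1 (Admissible martingale forecasters are Bayes).** Let $q$ be self-consistent, in either setting (L) or (S).

1. If $q_N$ is admissible for one $N$, then $q_0,\dots,q_N$ are the posterior predictives of a single proper prior on $\overline\Theta$.
2. Either $q$ is Bayes for a proper prior on $\overline\Theta$, or $q_N$ is inadmissible for every sufficiently large $N$.

Part 2 follows from part 1 and Lemma 2.3. Part 1 follows from Lemma 3.2 and the next proposition.

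**Proposition 4.2.** If $q$ is self-consistent and $q_N$ is a limit of Bayes rules, then $q$ is Bayes through $N$.

*Proof.* Write $m_n^k=m_n^{\nu_k}$ and $b^k=b_N^{\nu_k}$, with $b^k\to q_N$ a.e.

*Step 1: a symmetric limit.* We recover a joint density from its conditionals, as in Brook (1964). If $z,z'\in\mathcal X^{N+1}$ differ only in coordinate $i$, then

$$
\frac{m^k_{N+1}(z)}{m^k_{N+1}(z')}=\frac{b^k(z_i\mid z_{-i})}{b^k(z_i'\mid z_{-i})}.
$$

Pass from $z^0$ to $z$ by changing one coordinate at a time. By Fubini's theorem, $m^k_{N+1}(z)/m^k_{N+1}(z^0)$ has a limit in $(0,\infty)$ for a.e. pair $(z,z^0)$. Fix a $z^0$ for which this holds for a.e. $z$, and rescale $\nu_k$ so that $m^k_{N+1}(z^0)=1$.

Then $m^k_{N+1}$ converges a.e., and so does $m_N^k=m^k_{N+1}/b^k$. The limits $m_{N+1}$ and $m_N$ are positive, finite and symmetric, and $q_N=m_{N+1}/m_N$. They are not yet known to be integrable.

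*Step 2: backward induction.* Suppose that $n\ge1$ and $q_n=m_{n+1}/m_n$, with both functions positive, finite and symmetric. For a.e. $c\in\mathcal X^{n-1}$, put

$$
K(x,y)=q_n(y\mid c,x),\qquad \mu(x)=m_n(c,x),\qquad p(x)=q_{n-1}(x\mid c).
$$

Symmetry gives $\mu(x)K(x,y)=\mu(y)K(y,x)$, and (2) gives $pK=p$. Hence $h=p/\mu$ satisfies

$$
h(y)=\frac1{\mu(y)}\int h(x)\mu(x)K(x,y)\,dx=(Kh)(y).
$$

The bounded function $g=h/(1+h)$ satisfies $Kg\le g$ by Jensen's inequality. Since $p$ is a stationary probability density, $\int p\,(g-Kg)\,dx=0$. So equality holds in Jensen's inequality a.e. The map $t\mapsto t/(1+t)$ is strictly concave and $K>0$, so $h$ is a.e. constant.

It follows that $m_{n-1}(c):=\int m_n(c,x)\,dx$ is finite and that $q_{n-1}=m_n/m_{n-1}$. The function $m_{n-1}$ is again positive and symmetric.

The induction ends with a constant $m_0\in(0,\infty)$. Divide every $\nu_k$ by $m_0$. We conclude that $Q_{N+1}$ is exchangeable and that

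$$
m_N^k\to Q_N,\qquad m^k_{N+1}\to Q_{N+1}\qquad\text{a.e.} \tag{3}
$$

*Step 3: removal of escaping mass.* The total mass of $\nu_k$ may still diverge, so (3) need not hold in $L^1$. Fix $\varepsilon>0$. By Egorov's theorem there is $A\subset\mathcal X^N$ with $Q_N(A)\ge1-\varepsilon$ on which $m_N^k/Q_N\to1$ uniformly. Regard $\mathbf 1_A$ as a function of the first $N$ of $N+1$ coordinates. Scheffé's lemma gives

$$
\mathbf 1_A\,m^k_{N+1}\to\mathbf 1_A\,Q_{N+1}\qquad\text{in }L^1. \tag{4}
$$

Let $a(\theta)=\theta^{\otimes N}(A)$. Write $X=X_{1:N}$, and let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_{N+1}$. The Efron–Stein (1981) inequality states that $\operatorname{Var}f(X)\le\frac12\sum_i\mathbb E\{f(X)-f(X^{(i)})\}^2$. For $f=\mathbf 1_A$ it reads

$$
a(\theta)\{1-a(\theta)\}\le\sum_{i=1}^N\mathbb P_\theta\big(X\in A,\ X^{(i)}\notin A\big).
$$

Integrate against $\nu_k$. By (4) and the exchangeability of $Q_{N+1}$,

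$$
\limsup_k\int a(1-a)\,d\nu_k\le\sum_{i=1}^NQ\big(X^{(i)}\notin A\big)\le N\varepsilon.
$$

Now put $d\nu_k'=a\,d\nu_k$. Since $\mathbb E_\theta|a(\theta)-\mathbf 1_A|=2a(\theta)\{1-a(\theta)\}$,

$$
\big\|m^{\nu_k'}_{N+1}-\mathbf 1_A\,m^k_{N+1}\big\|_1\le2\int a(1-a)\,d\nu_k.
$$

Together with (4), this gives

$$
\limsup_k\big\|m_{N+1}^{\nu_k'}-Q_{N+1}\big\|_1\le(2N+1)\varepsilon.
$$

The mass of $\nu_k'$ tends to $Q_N(A)\ge1-\varepsilon$. Normalizing and letting $\varepsilon\to0$ shows that $Q_{N+1}$ is an $L^1$ limit of members of $\mathcal M_{N+1}$. By Lemma 2.3 it belongs to $\mathcal M_{N+1}$. ∎

**Corollary 4.3 (Equivalence and transfer).** Suppose that $\Theta$ is weakly closed or that $\mathcal X$ is finite. Let $q$ be self-consistent, with finite log-loss risk at every $\theta$ and $n$. For each $N$ the following are equivalent.

1. The rule $q_N$ is admissible under log loss.
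2. The forecaster is Bayes through $N$.
3. Each of $q_0,\dots,q_N$ is admissible under log loss and under every bounded strictly proper score.

If $\Theta$ is totally bounded, these are also equivalent to admissibility of $q_N$ under any one bounded strictly proper score.

*Proof.* By Theorem 4.1 it suffices to show that 2 implies 3. Let $\Pi$ be the prior, fix $n\le N$, and suppose $q'$ has log-loss risk at most that of $q_n$ everywhere. By Jensen's inequality we may take $q'$ nonrandomized. Then $\mathbb E_\theta\log(q'/q_n)\ge0$ on $\Theta$. The same holds on $\overline\Theta$, either trivially or, for finite $\mathcal X$, by continuity.

Since $\mathbb E_Q(q'/q_n)=1$, the positive part of $\log(q'/q_n)$ is $Q$-integrable. Fubini's theorem gives $\mathbb E_Q\log(q'/q_n)\ge0$. Strict concavity of the logarithm then forces $q'=q_n$ a.e.

For a bounded strictly proper score, $q_n$ is the a.e. unique minimizer of the finite $\Pi$-integrated risk, which gives the same conclusion. ∎

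Bayes forecasters are self-consistent. So, in the setting of the corollary,

$$
\text{(C1) and (C3)}\iff\text{(C2)}.
$$

Moreover, the sample sizes at which a self-consistent forecaster is admissible form an initial segment.

**Remark 4.4 (Delayed start).** Suppose (2) holds only for $n>n_0$, as when predictive resampling begins after an initial sample. If $q_N$ is admissible and $N\ge n_0$, then by Fubini's theorem $q_N(\cdot\mid c,\cdot)$ is a limit of Bayes rules for a.e. $c\in\mathcal X^{n_0}$. Proposition 4.2 shows that the forecaster started from $c$ is Bayes through $N-n_0$.

## 5. Uniform Dominance

Theorem 4.1 does not exhibit a better forecast or say how much is gained. This section does both. We drop the standing assumptions, so the model may contain all probability measures and the forecasts may have atoms.

Say that $q$ has *learning rates* $\alpha_n\in[0,1)$ if

$$
\big\|q_n(\cdot\mid c,x)-q_n(\cdot\mid c,x')\big\|_{\mathrm{TV}}\le\alpha_n\qquad\text{for all }c,x,x'.
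$$

Thus $\alpha_n$ bounds the contraction coefficient of Dobrushin (1956). Put $w_0=1$ and $w_n=\prod_{i=1}^n(1-\alpha_i)$.

Every recursion $q_n=(1-\alpha_n)q_{n-1}+\alpha_nk_n$, with $k_n$ a probability kernel depending on the data, has these learning rates. Predictive recursion and the copula updates are of this form.

A *fair bet at time $n$* is a bounded measurable function $g(x_{1:n},y)$ with $\int g(x_{1:n},y)\,q_n(dy\mid x_{1:n})=0$ at every history. Its *size* is

$$
\sup_{x,y,y'}|g(x,y)-g(x,y')|.
$$

**Lemma 5.1 (Bets can be postponed).** Let $q$ be self-consistent with learning rates $\alpha_n$, and let $g$ be a fair bet of size $s$ at time $n-1$. There is a fair bet $g'$ at time $n$, of size at most $s/(1-\alpha_n)$, such that

$$
\mathbb E\,g'(X_{1:n},X_{n+1})=\mathbb E\,g(X_{1:n-1},X_n)
$$

under every exchangeable law.

*Proof.* Fix $c\in\mathcal X^{n-1}$ and let $K_c$ be the kernel $x\mapsto q_n(\cdot\mid c,x)$. The function $K_c^jg(c,\cdot)$ has oscillation at most $\alpha_n^js$. By (2) it has mean zero under $q_{n-1}(\cdot\mid c)$, so its absolute value obeys the same bound. Hence

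$$
v_c=\sum_{j\ge0}K_c^j\,g(c,\cdot)
$$

converges uniformly and has oscillation at most $s/(1-\alpha_n)$. It solves the Poisson equation $v_c-K_cv_c=g(c,\cdot)$. Define

$$
g'(c,x,y)=v_c(y)-(K_cv_c)(x).
$$

This is a fair bet at time $n$ of the stated size. Under an exchangeable law, replacing $X_{n+1}$ by $X_n$ in the first term leaves the expectation unchanged. After that replacement the expression equals $g(X_{1:n-1},X_n)$. ∎

**Intuition for Theorem 5.2.** A non-Bayesian forecaster underprices some payoff that depends on its first few rounds, whichever law in the model is true. That payoff splits into one fair bet per round. All of these bets can be postponed to round $N$ and used to tilt the forecast made there.

**Theorem 5.2 (Uniform dominance).** Let $\Theta$ be any model, and let $q$ be self-consistent with learning rates $\alpha_n<1$. If $q$ is not Bayes, there are $m\ge0$ and a measurable $f:\mathcal X^{m+1}\to[0,1]$ with

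$$
\gamma:=\inf_{\theta\in\Theta}\mathbb E_\theta f-\mathbb E_Qf>0.
$$

For any such $f$ and every $N\ge m$, there is a forecast $q_N'(dy\mid x)=e^{\ell(x,y)}q_N(dy\mid x)$, with $\ell$ bounded, such that

$$
\mathbb E_\theta\,\ell(X_{1:N},X_{N+1})\ \ge\ 2\left(\frac{\gamma\,w_N}{w_0+\dots+w_m}\right)^2\qquad\text{for every }\theta\in\Theta. \tag{5}
$$

Whenever the log-loss risk of $q_N$ is finite, the left side equals $R_N(\theta,q)-R_N(\theta,q')$.

*Proof.* By Lemma 2.3, some $Q_{m+1}$ lies outside the weakly closed convex set $\mathcal M_{m+1}$. A bounded continuous function strictly separates the two, and rescaling it gives $f$.

For $0\le n\le m$, define

$$
g_n(x_{1:n},y)=\mathbb E_Q[f\mid X_{1:n}=x_{1:n},\,X_{n+1}=y]-\mathbb E_Q[f\mid X_{1:n}=x_{1:n}].
$$

The conditional expectations are computed from the kernels, so they are defined at every history. Each $g_n$ is a fair bet at time $n$ of size at most one, and $\sum_ng_n=f-\mathbb E_Qf$.

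Postpone each $g_n$ to time $N$ by Lemma 5.1 and add the results. We obtain a fair bet $g$ at time $N$ with $\mathbb E_\theta g\ge\gamma$ for all $\theta$, and with size at most $s=(w_0+\dots+w_m)/w_N$. Set

$$
\ell(x,y)=t\,g(x,y)-\log\int e^{t\,g(x,y')}\,q_N(dy'\mid x),\qquad t=\frac{4\gamma}{s^2}.
$$

By Hoeffding's lemma, $\mathbb E_\theta\ell\ge t\gamma-t^2s^2/8=2\gamma^2/s^2$. ∎

**Remark 5.3 (No model is needed).** If $Q$ is not exchangeable, choose an event $A\subset\mathcal X^{m+1}$ and a permuted copy $A'$ with $Q(A')>Q(A)$. Then $f=\frac12(1+\mathbf 1_A-\mathbf 1_{A'})$ has mean $\frac12$ under every exchangeable law. The resulting forecast satisfies (5) under all such laws at once, with $\gamma=\frac12\{Q(A')-Q(A)\}$.

For $\alpha_n=1/(n+1)$ the guaranteed margin is of order $N^{-2}$. For the weights $\alpha_n=(2-1/n)/(n+1)$ of Fong, Holmes and Walker (2023), it is of order $N^{-4}$.

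## 6. Plug-in Self-Consistency

Parametric martingale posteriors (Holmes and Walker, 2023; Fong and Yiu, 2024) use another form of (C3). The next observation is drawn from the fitted model, and only the parameter estimate must be a martingale. The two forms coincide for Bernoulli data but differ for Gaussian data.

Let $X_i\sim N(\theta,I_d)$ with $\theta\in\mathbb R^d$. Let $t_n(X_{1:n})$ estimate $\theta$ under squared error, which is twice the excess log loss of the forecast $N(t_n,I_d)$. Call $(t_n)_{n\ge1}$ *plug-in self-consistent* if, for every $n\ge1$ and a.e. $x$,

$$
t_n(x)=\mathbb E\,t_{n+1}\big(x,\ t_n(x)+Z\big),\qquad Z\sim N(0,I_d), \tag{6}
$$

with the expectation absolutely convergent.

We use three published results.

- **Brown (1971, Theorem 3.1.1).** An admissible estimator of a Gaussian mean is a.e. the posterior mean of a possibly improper prior whose marginal density is finite everywhere.
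- **Cohen (1966).** A linear estimator $B\bar X$ is admissible if and only if $B$ is symmetric, has eigenvalues in $[0,1]$, and has at most two eigenvalues equal to one.
- **Jörgens (1954), Calabi (1958), Pogorelov (1972).** A smooth convex function on $\mathbb R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial.

Diaconis and Ylvisaker (1979) characterize conjugate priors by assuming that the posterior mean is linear. In the next theorem linearity is the conclusion. Monge–Ampère equations have been used before to characterize exponential families (Kokonendji and Masmoudi, 2013).

**Intuition for Theorem 6.1.** An admissible estimator is the gradient of the logarithm of an entire function. Equation (6) says that a related gradient map has an entire inverse. Complex analysis then forces its Jacobian determinant to be constant.

**Theorem 6.1 (Plug-in rigidity).** Let $(t_n)$ be plug-in self-consistent, and suppose $t_N$ and $t_{N+1}$ are admissible for some $N\ge1$. Then, in some orthonormal basis,

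$$
t_{n,i}=\frac{S_{n,i}+\kappa_i\mu_i}{n+\kappa_i}\quad\text{a.e.},\qquad1\le n\le N+1,\quad1\le i\le d. \tag{7}
$$

Here $\mu_i\in\mathbb R$ and $\kappa_i\in[0,\infty]$ do not depend on $n$, at most two $\kappa_i$ vanish, and $\kappa_i=\infty$ means $t_{n,i}=\mu_i$.

Conversely, (7) defines a plug-in self-consistent sequence that is admissible at every $n\ge1$.

*Proof.* By sufficiency and strict convexity of the loss, an admissible $t_n$ is a.e. a function of $S_n$. For $n\in\{N,N+1\}$, Brown's theorem gives

$$
t_n=\nabla\log G_n(S_n),\qquad G_n(s)=\int e^{\theta\cdot s-n|\theta|^2/2}\,\Pi_n(d\theta),
$$

with $G_n$ finite on $\mathbb R^d$. Thus $G_n$ is entire on $\mathbb C^d$ and $\log G_n$ is convex on $\mathbb R^d$. Dot products on $\mathbb C^d$ are taken to be bilinear. Put

$$
g=\log G_{N+1},\qquad\psi(s)=\tfrac12\,s\cdot s+\log G_N(s),\qquad T=\nabla\psi.
$$

Since $D^2\psi\ge I$, the map $T$ is a diffeomorphism of $\mathbb R^d$. Its inverse is $\nabla\Psi$, where $\Psi$ is the Legendre transform of $\psi$. On $\mathbb R^d$ we have $0<D^2\Psi\le I$.

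*Step 1: $\Psi$ is entire of order at most two.* By (6), $\mathbb E|\nabla g(z+Z)|$ is finite for a.e. $z\in\mathbb R^d$. Up to the factor $e^{-|z|^2/2}$ it is a Laplace transform, so it is finite everywhere and locally bounded. Convexity gives

$$
g(0)+x\cdot\nabla g(0)\le g(x)\le g(0)+x\cdot\nabla g(x).
$$

Let $\varphi$ be the standard Gaussian density. It follows that $U(z)=\int g(x)\varphi(x-z)\,dx$ is entire, and that $\nabla U(z)=\mathbb E\nabla g(z+Z)$ for real $z$.

Equation (6) now reads $T(s)-s=\nabla U(T(s))$. Equivalently, $\nabla\Psi(z)=z-\nabla U(z)$. So $\Psi$ equals $\frac12z\cdot z-U(z)$ plus a constant, and is therefore entire.

On $\mathbb R^d$, both $\Psi$ and $U$ grow at most quadratically. Since $g$ has an affine minorant, $\mathbb E|g(u+Z)|\le C(1+|u|^2)$ for real $u$. Also $|\varphi(x-u-iv)|=\varphi(x-u)e^{|v|^2/2}$. Hence

$$
|\Psi(z)|\le Ce^{C|z|^2},\qquad z\in\mathbb C^d. \tag{8}
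$$

*Step 2: $G_N$ has no complex zeros.* For real $s$, Legendre duality gives

$$
G_N(s)=\exp\big\{s\cdot T(s)-\tfrac12\,s\cdot s-\Psi(T(s))\big\},\qquad T(s)=s+\frac{\nabla G_N(s)}{G_N(s)}.
$$

Both sides are holomorphic on the connected set $\{G_N\ne0\}$, so the identity holds throughout that set.

Suppose $G_N(s_0)=0$. Since $G_N(0)>0$, the function $\zeta\mapsto G_N(\zeta s_0)$ has an isolated zero at $\zeta=1$. The identity gives it a single-valued holomorphic logarithm on a punctured disc around that zero. This contradicts the argument principle.

Thus $T$ is entire, and the identity $T(\nabla\Psi(z))=z$ extends to $\mathbb C^d$. By the chain rule, $\det D^2\Psi$ has no zeros.

*Step 3: the determinant is constant.* Write $\det D^2\Psi=e^P$, with $P$ entire and real on $\mathbb R^d$. By (8) and Cauchy's estimates, $\operatorname{Re}P(z)\le C(1+|z|^2)$. The Borel–Carathéodory inequality, applied on lines through the origin, shows that $P$ is a polynomial of degree at most two.

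We have $P\le0$ on $\mathbb R^d$. If $P$ is not constant, there are therefore a unit vector $e$ and $c>0$ with $P(z)\le C-c(e\cdot z)^2$ on $\mathbb R^d$. The set $E=\{z\in\mathbb R^d:|z|\le5(e\cdot z)^2\}$ then satisfies

$$
\operatorname{vol}\big(\nabla\Psi(E)\big)=\int_Ee^{P(z)}\,dz<\infty, \tag{9}
$$

because its slices orthogonal to $e$ have polynomially growing volume.

Now let $s=re+y$ with $|y|\le1$ and $r$ large, and put $z=T(s)$. Strong convexity gives $\psi(s)\ge r^2/4$. The definition of $\Psi$ gives $\Psi(z)\ge2|z|-\max_{|s'|\le2}\psi(s')$. Hence

$$
r\,(e\cdot z)+|z|\ \ge\ s\cdot z=\psi(s)+\Psi(z)\ \ge\ \frac{r^2}5+2|z|.
$$

This implies $r\le5\,e\cdot z$ and $|z|\le r\,(e\cdot z)$, so $z\in E$. Thus $\nabla\Psi(E)$ contains a half-infinite tube of radius one, contradicting (9). We conclude that $P$ is constant.

*Step 4: identification.* By the Jörgens–Calabi–Pogorelov theorem, $\Psi$ is quadratic. So is $U$, and uniqueness of Laplace transforms shows that $g$ is quadratic too. Hence $t_{N+1}=B\bar X+\beta$ with $B$ symmetric.

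The vector $\beta$ has no component in $\ker(I-B)$, since deleting such a component would lower the risk everywhere. So $\beta=(I-B)\mu$ for some $\mu$. After translating by $\mu$, Cohen's theorem gives (7) at time $N+1$.

If (7) holds at time $n+1\ge2$, then (6) is a linear equation for $t_n$ whose unique solution is (7) at time $n$. This completes the induction. The same computation and Cohen's theorem prove the converse. ∎

## 7. Bernoulli Laboratory

Throughout this section $q_n$ denotes the forecast probability of a one. The model is $\Theta=(0,1)$ unless stated otherwise.

**Example 7.1 (The order $N^{-2}$ is sharp).** The forecaster (1) has $\alpha_1=\frac12$ and $\alpha_n=1/(n+3)$ for $n\ge2$. So $w_N=2/(N+3)$ for $N\ge1$. Its own law gives probability $3/40$ to each of $101$ and $010$, and $2/40$ to each of $011$ and $100$.

Let $f$ equal $0$ on the first pair, $1$ on the second pair, and $\frac12$ elsewhere. Then $\gamma=1/40$ and $w_0+w_1+w_2=19/10$. Let $\Gamma_N$ be the supremum of the log-loss improvements attainable uniformly in $\theta$ at time $N$. For $N\ge2$,

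$$
\frac1{722\,(N+3)^2}\ \le\ \Gamma_N\ \le\ \frac6{(N+1)(N+3)}.
$$

The lower bound is (5). For the upper bound, use the $\mathrm{Beta}(2,2)$ prior, whose predictive is $b_N=(2+S_N)/(N+4)$. A uniform improvement cannot exceed the excess Bayes risk, so

$$
\Gamma_N\le\mathbb E\,D_{\mathrm{KL}}(b_N\|q_N)\le\mathbb E\Big[(b_N-q_N)^2\Big(\frac1{q_N}+\frac1{1-q_N}\Big)\Big].
$$

Both forecasts lie in $[(1+S_N)/(N+3),\,(2+S_N)/(N+3)]$. Also $\mathbb E_\theta(1+S_N)^{-1}\le1/\{(N+1)\theta\}$, and $1/\theta$ has prior mean $3$. These facts and their mirror images for $1-q_N$ give the bound.

**Example 7.2 (The closure is needed).** On $\Theta=(\frac12,1)$ the constant forecast $\frac12$ is self-consistent. It is also admissible, because a dominating rule would have risk tending to zero as $\theta\downarrow\frac12$. Its only prior is the point mass at $\frac12$, which lies outside $\Theta$.

**Example 7.3 (Positivity under other scores).** The rule $S_n/n$ is self-consistent and admissible under the Brier score. After one observation it rules out the other symbol, so its own law never produces a mixed history. Its forecasts on mixed histories therefore do not come from conditioning a proper prior. This is why positivity is assumed in setting (S).

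**Example 7.4 (The improvement may have to give up coherence).** Let $q_0=q_1=\frac12$ and $q_n=(1+X_2+\dots+X_n)/(n+1)$. This forecaster is self-consistent, and its log-loss risk tends to zero at every $\theta$.

Any forecaster that is at least as good at all $(\theta,n)$ must also announce $\frac12$ at times $0$ and $1$, since the risk at $\theta=\frac12$ is then zero. If it is Bayes, its prior has mean $\frac12$ and variance zero, so it never learns. By Theorem 4.1, no forecaster with both (C1) and (C3) is at least as good as $q$ everywhere.

## 8. Motivations and Interpretations

Polson and Zantedeschi (2026a) separate four admissibility criteria by choosing the components of a predictive system independently. Suppose instead that all components are built from one self-consistent forecaster. If the model is weakly closed and the forecaster is admissible at infinitely many sample sizes, Theorem 4.1 supplies a prior $\Pi$ on $\Theta$. Known properties of Bayes mixtures then apply to the other components.

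**Sequential testing.** Let $E_n=Q_n/\theta_0^{\otimes n}$, and let $\tau$ be a bounded stopping time. Every $e$-process $E'$ for $\theta_0$ satisfies $\mathbb E_Q(E'_\tau/E_\tau)\le1$. By Jensen's inequality, if $\mathbb E_\theta\log(E'_\tau/E_\tau)\ge0$ for all $\theta$, then $E'_\tau=E_\tau$ almost surely. This is the growth optimality of Bayes factors (Grünwald, de Heide and Koolen, 2024).

**Conformal prediction.** The full conformal set with conformity score $q_n$ is the Bayes-optimal set of Hoff (2023). It minimizes $\Pi$-averaged volume among sets with at least the same distribution-free coverage. The comparison is no longer confined to one rank-indexed family.

**Time-averaged risk.** The average excess log loss tends to zero at every $\theta$ whose Kullback–Leibler neighborhoods all have positive $\Pi$-mass (Barron, 1998).

## 9. Discussion

Exchangeability is usually taken as an axiom, and de Finetti's theorem then produces the prior. Theorem 4.1 derives both from two other requirements: the forecaster expects no drift in its own forecasts, and no competitor dominates it. Non-Bayesian martingale posteriors may still be preferred for their computational cost. Theorem 5.2 gives a lower bound on the predictive accuracy they give up, and Example 7.1 shows that the uniform loss can be of second order.

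Three cases remain open. Our theorems do not cover models without a common support when some learning rate equals one. For scores other than log loss, Theorem 4.1 requires total boundedness. Plug-in rigidity is proved only for the Gaussian mean. It fails for the Bernoulli family, where every prior gives a plug-in self-consistent rule, and we do not know which other exponential families force conjugacy.
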